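# A short consistency proof for energy-distance change point estimation with independent data

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Assumption 1.** *Let $(\Omega,d)$ be a metric space. Let $h=d^\alpha$, $\alpha>0$, be jointly measurable and negative definite, that is, $\sum_{i,j}c_ic_jh(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. Fix laws $F_1,\dots,F_m$ on $\Omega$ with $\mu_{rs}=\iint h\,dF_r\,dF_s<\infty$ for all $r,s$. For each $T$, the observations $Z_1,\dots,Z_T$ are independent and each has one of these laws. The samples for different $T$ live on one probability space and may depend on each other in any way.*

Write $\mathcal E(F_r,F_s)=2\mu_{rs}-\mu_{rr}-\mu_{ss}$ for the energy distance. For $2\le t\le T-2$, the scan statistic of Matteson and James (2014) is

$$
\hat Q(t)=\frac{t(T-t)}{T}\Bigg[\frac{2}{t(T-t)}\sum_{i\le t<j}h(Z_i,Z_j)-\binom t2^{-1}\sum_{i<j\le t}h(Z_i,Z_j)-\binom{T-t}2^{-1}\sum_{t<i<j}h(Z_i,Z_j)\Bigg]. \tag{1}
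$$

The main result of the manuscript *Consistency part for Fréchet change point detection*, called the source below, is its Theorem 1. It says that the maximizer of $\hat Q$ estimates a single change fraction strongly consistently. We give a short proof under Assumption 1, for a fixed change fraction and a positive energy distance between the two laws. Section 3 then treats any fixed number of changes.

Apart from elementary integration, we use only the Borel–Cantelli lemma and Kolmogorov's inequality. The latter says that if independent centred variables have variances summing to at most $v$, then some partial sum exceeds $x>0$ in absolute value with probability at most $v/x^2$.

For a symmetric kernel $g$ and a block $I$ of at least two indices, put

$$
V_g(I)=\frac1{|I|-1}\sum_{i,j\in I,\ i\ne j}g(Z_i,Z_j).
$$

**Lemma 1.** *For $2\le t\le T-2$,*

$$
\frac{T}{T-1}\,\hat Q(t)=V_h[1,T]-V_h[1,t]-V_h[t+1,T]. \tag{2}
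$$

*Proof.* Regroup the pairs in (1), as in the Appendix. □

Identity (2) is the known decomposition of a U-statistic into within-group and between-group parts (Pinheiro et al. (2009); see also Rizzo and Székely (2010)). It leaves only blocks that start or end at an endpoint of the sample. Now set

$$
q(t)=E\hat Q(t),\qquad \Delta_T=\max_{2\le t\le T-2}|\hat Q(t)-q(t)|.
$$

**Lemma 2.** *Under Assumption 1, $\sum_TP(\Delta_T>\epsilon T)<\infty$ for every $\epsilon>0$.*

*Proof.* Centre $h$ at a point, which makes it square integrable and leaves (2) unchanged. Then group the pairs $(i,j)$ by the value of $i+j$, so that each group consists of independent terms. The Appendix carries this out. □

Lemma 2 is the only probabilistic estimate we need, and its ingredients are classical. The centred kernel goes back to Schoenberg (1938); see Sejdinovic et al. (2013). Splitting a U-statistic into sums of independent terms is an idea of Hoeffding (1963). The tail bound for each sum is that of Hoffmann-Jørgensen (1974), reproved below. Summability under a second moment follows the pattern of Hsu and Robbins (1947) and, in integrated form, Chow (1988). The point here is that grouping by $i+j$ serves every split $t$ at once, including the splits next to the boundary.

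## 2 Single Change Point

**Assumption 2.** *Assumption 1 holds with $m=2$. For a fixed $\gamma\in(0,1)$ and $\tau=\lfloor\gamma T\rfloor$, we have $Z_i\sim F_1$ for $i\le\tau$ and $Z_i\sim F_2$ for $i>\tau$. Moreover $\mathcal E:=\mathcal E(F_1,F_2)>0$.*

This is the setting of the source, where $F_1,F_2$ are called $F_L,F_R$. The source takes $h$ to be strictly negative definite. We read this as giving distinct laws a positive energy distance, the property called strong negative type by Lyons (2013). The source needs this reading, since its limit function vanishes identically when $\mathcal E=0$ and its Proposition 1 then fails.

**Proposition 1.** *Under Assumption 2, if $t$ and $\tau$ lie in $[2,T-2]$, then*

$$
q(\tau)-q(t)\ \ge\ \frac{\min(\tau,T-\tau)}{T}\,\mathcal E\,|t-\tau|.
$$

*Proof.* Take expectations in (2). The computation is in the Appendix. □

The same gap inequality for the population kernel contrast, and its use together with a uniform error bound, appear in Song (2026, Section 3.1).

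Let $\delta_T\to0$ with $T\delta_T>1$. This includes, for large $T$, the source's case $T\delta_T\to\infty$, and also the untrimmed scan $\delta_T=2/T$. For $T$ large enough that the range is nonempty, choose, with any rule for ties,

$$
\hat\tau\in\operatorname*{argmax}_{\lceil T\delta_T\rceil\le t\le\lfloor T(1-\delta_T)\rfloor}\hat Q(t). \tag{3}
$$

**Theorem 1.** *Under Assumption 2, $\sum_TP(|\hat\tau/T-\gamma|>\epsilon)<\infty$ for every $\epsilon>0$. In particular, $\hat\tau/T\to\gamma$ almost surely.*

*Proof.* Proposition 1 bounds $|\hat\tau-\tau|$ by a constant times $\Delta_T$, and Lemma 2 applies. See the Appendix. □

The second sentence is Theorem 1 of the source. The source does not say how samples of different sizes are related. Summability covers every possibility, and for independent samples it is equivalent to almost sure convergence.

The closest earlier proof is that of Matteson and James (2014, Theorem 4) for Euclidean data, whose route the source follows. Both invoke the strong law for U-statistics of Hoeffding (1961), pass to a limit function uniformly over the splits, and finish with an argmax argument. That strong law concerns initial segments of one fixed sequence. The uniformity over blocks that move with $t$ and $T$ is asserted there rather than derived. Our proof establishes the uniformity, and it needs no limit theorem for U-statistics, no limit function and no trimming. It also uses no Hoeffding decomposition or Hilbert space embedding.

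Other results for this scan assume more. Nie and Nicolae (2021) obtain the rate $1/T$ in probability for a bounded kernel and a fixed trimming fraction. Ratnasingam (2026) treats convergence in probability for Euclidean data with second moments and a fixed trimming fraction. For related estimators, see the tail bounds of Ferger (2001) and the kernel least-squares theory of Garreau and Arlot (2018). We claim no rate of convergence.

## 3 Multiple Change Point

**Assumption 3.** *Assumption 1 holds with $m=k+1$, where $k\ge1$ is fixed. For fixed $0=\gamma_0<\gamma_1<\dots<\gamma_{k+1}=1$, we have $Z_i\sim F_r$ when $\lfloor\gamma_{r-1}T\rfloor<i\le\lfloor\gamma_rT\rfloor$. Moreover $\mathcal E(F_r,F_{r+1})>0$ for at least one $r$.*

For $v\in\mathbb R^m$, put $N(v)=-\sum_{r,s}v_rv_s\mu_{rs}$. Two mixtures of $F_1,\dots,F_m$ with weight vectors $v,v'$ have energy distance $N(v-v')$. Let $w(u)$ be the vector whose $r$th entry is the length of $[0,u]\cap[\gamma_{r-1},\gamma_r]$. For $0<u<1$, the mixtures to the left and right of $u$ have weights

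$$
\ell(u)=\frac{w(u)}u,\qquad \rho(u)=\frac{w(1)-w(u)}{1-u}.
$$

Their scaled energy distance is

$$
f(u)=u(1-u)\,N\big(\ell(u)-\rho(u)\big)=\frac{N(b(u))}{u(1-u)},\qquad b(u)=w(u)-u\,w(1). \tag{4}
$$

The weights are bounded, so setting $f(0)=f(1)=0$ makes $f$ continuous on $[0,1]$. For $k=2$ this is the function in the source's Equation (4), once the misprinted weights in its third branch are corrected. Let $M=\max f$, and let $\Gamma$ be the set of maximizers.

**Proposition 2.** *Under Assumption 3, $M>0$ and $\Gamma\subset\{\gamma_1,\dots,\gamma_k\}$.*

*Proof.* Between consecutive change fractions, $N(b(u))-Mu(1-u)$ is a nonpositive, strictly convex quadratic. The Appendix gives the details. □

Convexity between changes is also the mechanism in Matteson and James (2014) and in the source. Clearing the denominator in (4) lets one argument cover every segment, and the source's additional Assumptions 3 and 4 are not needed.

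**Lemma 3.** *Under Assumption 3, $\max_{2\le t\le T-2}|q(t)/T-f(t/T)|=O(1/T)$.*

*Proof.* The only errors come from rounding and from the omitted diagonal terms. They are bounded in the Appendix. □

**Theorem 2.** *Under Assumption 3, the estimator (3) satisfies $\sum_TP(\operatorname{dist}(\hat\tau/T,\Gamma)>\epsilon)<\infty$ for every $\epsilon>0$. Hence $\operatorname{dist}(\hat\tau/T,\Gamma)\to0$ almost surely. If $f$ has only one maximizer, then $\hat\tau/T$ converges almost surely to that true change fraction.*

*Proof.* By compactness, there is $\eta>0$ such that $f(u)\le M-\eta$ whenever $\operatorname{dist}(u,\Gamma)\ge\epsilon$. Fix $\gamma^*\in\Gamma$. By Proposition 2, $t^*=\lfloor\gamma^*T\rfloor$ lies in the range of (3) for large $T$, so $\hat Q(\hat\tau)\ge\hat Q(t^*)$. Lemma 3 and the continuity of $f$ give

$$
f(\hat\tau/T)\ge M-2\Delta_T/T-o(1),
$$

where the $o(1)$ term is not random. For large $T$, the event $\operatorname{dist}(\hat\tau/T,\Gamma)>\epsilon$ therefore forces $\Delta_T>\eta T/4$. Apply Lemma 2 and Borel–Cantelli. □

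For $k=2$, this strengthens the convergence in probability in the source's Theorem 2, whose proof takes the maximizer to be unique. Larger $k$ is handled directly, without the reduction to two changes in its Proposition 3.

When maxima tie, convergence to the set $\Gamma$ cannot in general be improved. Take $k=2$, $F_1=F_3$ and $(\gamma_1,\gamma_2)=(1/3,2/3)$, and break ties in (3) uniformly at random. If $3$ divides $T$, time reversal shows that $\hat\tau$ and $T-\hat\tau$ have the same law. So $\hat\tau/T$ converges to neither change fraction.

## Appendix

*Proof of Lemma 1.* Put $s=T-t$. Sum $h(Z_i,Z_j)$ over ordered pairs of distinct indices. Let $A$ be the sum within $[1,t]$, $B$ the sum within $[t+1,T]$, and $C$ the sum over pairs with one index in each block. By (1),

$$
T\hat Q(t)=C-\frac{s}{t-1}A-\frac{t}{s-1}B=(A+B+C)-\frac{T-1}{t-1}A-\frac{T-1}{s-1}B.
$$

Divide by $T-1$. □

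*Proof of Lemma 2.*

**Centring.** Since $\sum_r\mu_{1r}<\infty$, Fubini's theorem gives a point $o$ with $\int h(x,o)\,F_r(dx)<\infty$ for all $r$. Put

$$
g(x,y)=h(x,y)-h(x,o)-h(y,o).
$$

Negative definiteness at the points $x,y,o$ with coefficients $a,b,-a-b$ says that $ab\,g(x,y)\le a^2h(x,o)+b^2h(y,o)$ for all real $a,b$. Hence $g(x,y)^2\le4h(x,o)h(y,o)$, and independence gives $E\,g(Z_i,Z_j)^2<\infty$ for $i\ne j$.

The difference $V_h(I)-V_g(I)=2\sum_{i\in I}h(Z_i,o)$ cancels in (2), so (2) holds with $g$ in place of $h$. Thus $\Delta_T\le2D_T+D_T'$, where

$$
D_T=\max_{2\le t\le T}\big|V_g[1,t]-EV_g[1,t]\big|
$$

and $D_T'$ is the same quantity for the reversed sample. The reversed sample also satisfies Assumption 1, so it suffices to treat $D_T$.

**Grouping.** The variables $\zeta_{ij}=g(Z_i,Z_j)-Eg(Z_i,Z_j)$, $i<j$, have only finitely many distributions as $i,j,T$ vary. Let $p(x)$ be the sum of the tails $P(|\zeta|>x)$ of these distributions. Then $\sigma^2:=\int_0^\infty2xp(x)\,dx$ is finite and bounds every $E\zeta_{ij}^2$.

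For $3\le c\le2T-1$, list the $\zeta_{ij}$ with $i+j=c$ in order of increasing $j$. Two pairs in one list share no index, so the list consists of fewer than $c$ independent centred variables. Let $S_c$ be its largest absolute partial sum.

The pairs with $j\le t$ form an initial piece of each list, and they occur only for $c\le2t-1$. Hence, for every $\lambda>0$ and $2\le t\le T$,

$$
\big|V_g[1,t]-EV_g[1,t]\big|\le\frac2{t-1}\sum_{c=3}^{2t-1}S_c\le12\lambda+6R,\qquad R:=\sum_{c=3}^{2T-1}\frac{(S_c-3\lambda)_+}{c}. \tag{5}
$$

The second inequality holds because the middle sum has fewer than $2(t-1)$ terms, each with $c\le3(t-1)$.

**The tail of one list.** Suppose that $S_c>3x$ and that no term of the list exceeds $x$ in absolute value. At the first position $\nu$ where the absolute partial sum exceeds $x$, it is at most $2x$. So some partial sum of the terms after $\nu$ exceeds $x$ in absolute value. The event $\{\nu=n\}$ is independent of the terms after position $n$. Applying Kolmogorov's inequality to those terms, and then to $\sum_nP(\nu=n)=P(S_c>x)$, gives

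$$
P(S_c>3x)\le c\,p(x)+(c\sigma^2/x^2)^2.
$$

Integrating over $x>\lambda$ yields

$$
E(S_c-3\lambda)_+\le3c\int_\lambda^\infty p(x)\,dx+\frac{c^2\sigma^4}{\lambda^3}.
$$

Take $\lambda=\epsilon T$. By (5) and Markov's inequality,

$$
P(D_T>18\epsilon T)\le\frac{ER}{\epsilon T}\le\frac6\epsilon\int_{\epsilon T}^\infty p(x)\,dx+\frac{2\sigma^4}{\epsilon^4T^2}.
$$

This is summable in $T$, since $\sum_T\int_{\epsilon T}^\infty p(x)\,dx\le\epsilon^{-1}\int_0^\infty xp(x)\,dx<\infty$. □

*Proof of Proposition 1.* Let a block $I$ contain $l$ observations from $F_1$ and $n$ from $F_2$. Substituting $2\mu_{12}=\mu_{11}+\mu_{22}+\mathcal E$ gives

$$
EV_h(I)=\frac{l(l-1)\mu_{11}+n(n-1)\mu_{22}+2ln\mu_{12}}{l+n-1}=l\mu_{11}+n\mu_{22}+\frac{ln}{l+n-1}\,\mathcal E.
$$

The terms linear in $l$ and $n$ cancel in (2). The split at $\tau$ leaves neither block mixed. Any other split leaves exactly one block mixed, with $(l,n)=(\tau-t,T-\tau)$ if $t<\tau$ and $(l,n)=(\tau,t-\tau)$ if $t>\tau$. Therefore

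$$
q(\tau)-q(t)=\frac{T-1}{T}\cdot\frac{ln}{l+n-1}\,\mathcal E\ \ge\ \frac{ln}{T}\,\mathcal E\ \ge\ \frac{\min(\tau,T-\tau)}T\,\mathcal E\,|t-\tau|.\qquad\square
$$

*Proof of Theorem 1.* Put $\kappa=\frac12\min(\gamma,1-\gamma)\,\mathcal E>0$. For large $T$, the point $\tau$ lies in the range of (3), so $\hat Q(\hat\tau)\ge\hat Q(\tau)$. Proposition 1 then gives, for large $T$,

$$
\kappa|\hat\tau-\tau|\le q(\tau)-q(\hat\tau)\le\hat Q(\tau)-\hat Q(\hat\tau)+2\Delta_T\le2\Delta_T.
$$

Since $|\tau/T-\gamma|<1/T$, Lemma 2 gives the summability. Borel–Cantelli gives the almost sure convergence. □

*Proof of Proposition 2.* First, $N(v)\ge0$ whenever $\sum_rv_r=0$. To see this, apply negative definiteness to $n$ independent draws from each $F_r$, with coefficients $v_r/n$, and take expectations. The result is $N(v)\ge-n^{-1}\sum_rv_r^2\mu_{rr}$; let $n\to\infty$. In particular, $f\ge0$.

On $[\gamma_{r-1},\gamma_r]$, the function $b$ is affine with slope $v^{(r)}=e_r-w(1)$, where $e_r$ is the $r$th unit vector. The entries of $v^{(r)}$ sum to zero. So on this segment $N(b(u))$ is a polynomial of degree at most two whose $u^2$ coefficient is $N(v^{(r)})\ge0$.

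If $M=0$, all these coefficients vanish. The parallelogram law then gives, for every $r$,

$$
\mathcal E(F_r,F_{r+1})=N(v^{(r)}-v^{(r+1)})\le2N(v^{(r)})+2N(v^{(r+1)})=0,
$$

contrary to Assumption 3. Hence $M>0$.

The function $N(b(u))-Mu(1-u)$ is nonpositive on $[0,1]$. On each segment it is strictly convex, because its $u^2$ coefficient is $N(v^{(r)})+M>0$. It is therefore negative in the interior of each segment, which means that $f<M$ there. Finally, $f(0)=f(1)=0<M$. □

*Proof of Lemma 3.* Let $\mu=(\mu_{rs})$, $\ell=\ell(t/T)$ and $\rho=\rho(t/T)$. The number of indices of the $r$th segment in $[1,t]$ differs from $t\ell_r$ by at most one. The number in $[t+1,T]$ differs from $(T-t)\rho_r$ by at most one. Omitting the diagonal changes an average of the bounded numbers $\mu_{rs}$ over the pairs in a block of size $n$ by $O(1/n)$.

Up to errors $O(1/t+1/(T-t))$, uniformly in $t$, the three terms in the bracket of (1) thus have expectations $2\ell^\top\mu\rho$, $\ell^\top\mu\ell$ and $\rho^\top\mu\rho$. The bracket therefore has expectation $N(\ell-\rho)+O\big(T/(t(T-t))\big)$. Multiply by $t(T-t)/T^2$. □

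## REFERENCES

Chow, Y. S. (1988). On the rate of moment convergence of sample sums and extremes. *Bulletin of the Institute of Mathematics, Academia Sinica 16*, 177–201.

*Consistency part for Fréchet change point detection* (n.d.). Manuscript, authors not named.

Ferger, D. (2001). Exponential and polynomial tailbounds for change-point estimators. *Journal of Statistical Planning and Inference 92*, 73–109.

Garreau, D. and S. Arlot (2018). Consistent change-point detection with kernels. *Electronic Journal of Statistics 12*, 4440–4486.

Hoeffding, W. (1961). The strong law of large numbers for U-statistics. Technical report, North Carolina State University, Department of Statistics.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica 52*, 159–186.

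Hsu, P. L. and H. Robbins (1947). Complete convergence and the law of large numbers. *Proceedings of the National Academy of Sciences 33*, 25–31.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability 41*, 3284–3305.

Matteson, D. S. and N. A. James (2014). A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association 109*, 334–345. Theorem numbering as in arXiv:1306.4933.

Nie, L. and D. L. Nicolae (2021). Weighted-graph-based change point detection. arXiv:2103.02680.

Pinheiro, A., P. K. Sen, and H. P. Pinheiro (2009). Decomposability of high-dimensional diversity measures: Quasi-U-statistics, martingales and nonstandard asymptotics. *Journal of Multivariate Analysis 100*, 1645–1656.

Ratnasingam, S. (2026). Single change-point detection via energy distance with application to genomic data. arXiv:2605.01062.

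Rizzo, M. L. and G. J. Székely (2010). DISCO analysis: A nonparametric extension of analysis of variance. *Annals of Applied Statistics 4*, 1034–1055.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society 44*, 522–536.

Sejdinovic, D., B. Sriperumbudur, A. Gretton, and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics 41*, 2263–2291.

Song, H. (2026). Nonparametric change-point detection for modern data: Representations and statistical guarantees. arXiv:2611.32158.
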